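# SPROCKET: Softmax-Perfect Resampling Over Collision KErnel Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hash-based sparse attention stores a few bits per key and turns them into noisy scores. Normalizing these scores gives a distribution over tokens that differs from softmax attention, even on average. We show that this bias can be removed entirely, without reading any key. For logits $\beta\,q^\top k$ with $q,k$ in the unit ball, SPROCKET draws a token whose law is **exactly** the softmax distribution. Its data-agnostic index has at most $58\beta^2$ bits per key in expectation, for every context length and dimension. More precisely, exact sampling in dimension $d$ costs $\Theta(d\log(1+\beta^2/d))$ bits per key, the same order as sampling with 1% error. In high dimension, an index of fixed length $m$ has optimal bias $e^{-\Theta(m/\beta^2)}$, whereas the best rule that scores keys separately and normalizes has bias $\Theta(\beta^2/m)$. The sampler also lowers the cost of the exponential Bernoulli race on $N$ coins with parameter $\lambda$ from $O(\lambda^4N^2\log(\lambda N))$ flips to $e\lambda^2N$.

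## 1 Introduction

Each decoding step of a long-context language model compares one query with every cached key. Given a query $q$, keys $k_1,\dots,k_N$ and values $v_1,\dots,v_N$, attention returns

$$
y(q)=\sum_{j=1}^N a_jv_j,\qquad a_j=\frac{\exp(\beta\,q^\top k_j)}{\sum_{i}\exp(\beta\,q^\top k_i)}. \tag{1}
$$

We scale the query and keys into the unit ball of $\mathbb R^d$ and absorb all scale factors into $\beta\ge1$.

SOCKET, due to Joshi et al. [1], avoids reading most keys by storing sign hashes of them. The query spreads probability over the buckets of each hash table, and a key's score is the mass that its buckets receive. Their analysis normalizes the scores and samples tokens from the result. It compares the output with *angular* attention, a surrogate for (1). It also assumes bounded bucket occupancy and leaves a bias term that additional tables do not reduce.

One might expect some bias to be unavoidable. A short code determines the logit only up to noise, and softmax is nonlinear in all $N$ logits at once. The errors of different keys are also dependent, because the keys share their hyperplanes.

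| Decoder | Code length | Bias | Optimal bits per key |
|---|---|---|---|
| Score each key, then normalize | random | $\varepsilon$ | $\Theta(\beta^2/\varepsilon)$ |
| Arbitrary | fixed | $\varepsilon$ | $\Theta(\beta^2\log(1/\varepsilon))$ |
| Arbitrary | random | $0$ | $\Theta(\beta^2)$ |

*Table 1: Our results for $\beta\ge2$, small $\varepsilon$ and sufficiently large $d$. Random lengths are counted in expectation. No entry depends on $N$.*

**Key Idea:** We ask: *can soft collision scores produce an exact softmax sample, and how many bits does that take?* They can, if the tables are used in sequence. We carry one candidate token from table to table. Each table ignores a small random fraction of the bits on which the candidate disagrees with the query, and then resamples the candidate from the soft scores. This step preserves the softmax distribution. The ignored bits have little effect on any score, so with constant probability a step can forget its input. Starting at such a step gives an exact sample.

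Our contributions are as follows.

**I. Exact sampling from hash bits:** We give a linear-time sampler and an unbiased estimator of (1), with no assumption on the keys beyond their norms.

**II. Optimal memory:** We prove matching lower bounds against arbitrary encoders, including data-dependent ones.

**III. A limit on scoring:** We show that every rule that scores keys separately and normalizes has exponentially worse dependence on the bias.

## 2 Related Work

One line of work compresses keys so that inner products can be estimated. QJL [2] estimates logits without bias from sign bits. With $O(\beta^2\varepsilon^{-2}\log N)$ bits per key, it recovers all attention weights within a factor $1\pm\varepsilon$ with high probability. Korakitis and Nakos [3] give fast versions. Alon and Klartag [4] determine the memory needed to approximate all inner products of a point set, and Hadar et al. [5] determine the communication needed to estimate a correlation. These guarantees concern the error of an estimate and do not give an exact sampling law. A second line, including MagicPIG [6] and the priority-sampling estimators of Zharkov et al. [7], retrieves some keys and reweights them using their exact logits. Our decoder sees no exact logit.

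Our sampler is a Bernoulli factory: it turns coins of unknown bias into an exact sample from a prescribed law [8]. Dughmi, Hartline, Kleinberg and Niazadeh [9] gave a polynomial-time factory for softmax, the fast exponential Bernoulli race. Their bound of $O(\lambda^4N^2\log(\lambda N))$ flips is the best we know of. Their algorithm flips independent coins adaptively. A hash index supplies dependent coins, and their number must be settled before the query arrives.

The Markov step that we use is the Poisson auxiliary-variable Gibbs step of Zhang and De Sa [10], who proved reversibility and a spectral gap bound for it. Lemma 6 restates their construction for hash bits. Turning a minorization into an exact sample is the multigamma coupler of Murdoch and Green [11], a form of coupling from the past [12]. We connect the two through a minorization that holds table by table, with a coefficient that does not depend on the data. Our lower bounds use augmented indexing [13] and the hypercontractive method for one-way communication [14].

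## 3 Background

### 3.1 Locality-Sensitive Hashing

The lifts $q\mapsto(q,\sqrt{1-\|q\|^2},0)$ and $k\mapsto(k,0,\sqrt{1-\|k\|^2})$ preserve $q^\top k$ [15], so we may hash unit vectors. For a Gaussian vector $w$, the SimHash identity [16] is

$$\mathbb E[\operatorname{sign}(w^\top q)\operatorname{sign}(w^\top k)]=\tfrac2\pi\arcsin(q^\top k).$$

We remove the arcsine by the sine expansion from the classical proof of Grothendieck's inequality [17]. Draw an odd integer $n\ge1$ with probability $(\pi/2)^n/(n!\sinh(\pi/2))$, and draw independent Gaussian vectors $w_1,\dots,w_n$. A **parity hash** gives the key and the query the bits

$$
h(k)=\prod_{i=1}^n\operatorname{sign}(w_i^\top k),\qquad h'(q)=(-1)^{(n-1)/2}\prod_{i=1}^n\operatorname{sign}(w_i^\top q).
$$

It uses fewer than two hyperplanes on average. Summing the sine series gives $\mathbb E[h'(q)h(k)]=q^\top k/\sinh(\pi/2)$. Therefore

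$$
a_j\propto e^{-\lambda\mu_j},\qquad \mu_j:=\Pr[h(k_j)\ne h'(q)],\qquad \lambda:=2\sinh(\pi/2)\,\beta. \tag{2}
$$

Note that $1<\lambda^2<21.2\beta^2$.

### 3.2 Attention from an Index

An **index** has a random seed, an encoder and a decoder.

- The seed is independent of the query and keys, and is not charged as memory.
- The encoder maps the seed and the $N$ keys to a binary code, which is prefix-free for each seed.
- The decoder maps the seed, the code and $q$ to a probability vector $\hat a$. A sampler is the case in which $\hat a$ is a point mass.

The index uses $m$ **bits per key** if its expected code length is at most $Nm$ on every input. It has **fixed length** $m$ if the length never exceeds $Nm$. Its **bias** is the supremum of $\|\mathbb E\hat a-a\|_{\mathrm{TV}}$ over $N$, the keys and the query. As in [1], expectations are over the seed, which includes all of the algorithm's randomness.

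## 4 Introducing SPROCKET

Fix a table size $P>\lambda$ and put $\theta=\lambda/P$. For a collection $A$ of parity hashes, let $\Delta_j(A)$ count those on which key $j$ disagrees with the query. Define

$$
s_j(A)=\omega_j(1-\theta)^{\Delta_j(A)},\qquad p(j\mid A)=\frac{s_j(A)}{\sum_i s_i(A)}. \tag{3}
$$

The $\omega_j>0$ are known weights, equal to $1$ unless stated otherwise. Up to a common factor, $(1-\theta)^{\Delta_j}$ is the form that SOCKET's soft bucket probability takes when its $\tanh$ saturates.

A **table** consists of a Poisson($P$) number of independent parity hashes. Each is **marked** independently with probability $\theta$. For a table, define:

- $U$, the unmarked hashes;
- $A^j$, the whole table except for the marked hashes on which key $j$ disagrees with the query;
- $r=(1-\theta)^{\text{number of marked hashes}}$.

Finally, the table is **flagged** with probability $r$.

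### 4.1 The Final Algorithm

**Algorithm 1: BuildTables (prefill)**

1. Draw independent tables $1,2,\dots$ until one is flagged. Call its number $L$.
2. For each key, store its bit under every hash in tables $1,\dots,L$.

**Algorithm 2: ExactSample (decoding)**

1. Draw $J\sim p(\cdot\mid U_L)$.
2. For $\ell=L-1,\dots,1$, replace $J$ by a draw from
$$\frac{p(\cdot\mid A_\ell^J)-r_\ell\,p(\cdot\mid U_\ell)}{1-r_\ell}.$$
3. Return $J$.

Lemma 7 shows that step 2 uses a probability vector. The tables, marks and flags depend only on the seed, so keys can be appended one at a time. Each $\Delta_j$ is a masked Hamming distance.

## 5 Theoretical Insights

### 5.1 Sampling-based Estimator

The value $v_J$ already estimates $y(q)$. To reduce its variance, store one more independent table, numbered $0$. Set $\hat a=p(\cdot\mid A_0^J)$, draw $I_1,\dots,I_M$ independently from $\hat a$, and return

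$$
T(q)=\frac1M\sum_{i=1}^M v_{I_i}.
$$

This reads at most $M$ values and no keys.

### 5.2 Theoretical Analysis

**Theorem 1 (Exact sampling).** *Let $\beta\ge1$. The following hold for all $N$ and $d$, and for all queries and keys in the unit ball.*

*(a) With $P=\lambda^2$, Algorithm 2 satisfies $\Pr[J=j]=a_j$ for every $j$. It takes $O((N+d)\beta^2)$ arithmetic operations in expectation. The number $B$ of bits stored per key satisfies*

$$\mathbb EB\le58\beta^2,\qquad \Pr[B>m]\le3e^{-m/(128\beta^2)}.$$

*(b) Let $m\ge85\beta^2$ and $P=m/4$. The index, including table $0$, uses at most $m$ bits per key, and*

$$
\mathbb E\,T(q)=y(q),\qquad \mathbb E\|T(q)-y(q)\|^2\le\Big(\frac{85\beta^2}{m}+\frac1M\Big)\sum_j a_j\|v_j-y(q)\|^2 .
$$

Like the main theorem of [1], part (b) has a hashing term and a sampling term. Here the target is softmax attention itself, and there is no bias term or occupancy assumption. Lemma 9 shows that the order $\beta^2/m$ is optimal in high dimension.

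**Theorem 2 (Optimal memory).**

*(a) For all $d\ge2$ and $\beta\ge1$, some index with $O(d\log(1+\beta^2/d))$ bits per key has bias zero. Every index with bias at most $0.01$ needs $\Omega(d\log(1+\beta^2/d))$ bits per key.*

*(b) Let $\beta\ge2$ and $\beta^2\le m\le10^{-4}d$. The optimal bias $\varepsilon^*$ among indexes of fixed length $m$ satisfies*

$$e^{-162\,m/\beta^2}\le\varepsilon^*\le3e^{-m/(128\beta^2)}.$$

*Both lower bounds hold already for two keys.*

By part (b), no fixed length gives exactness in all dimensions when $\beta\ge2$. The random length in Theorem 1 is therefore necessary, and its tail is optimal up to the constant in the exponent.

The sampler uses no property of hashing beyond (2), so it also applies to ordinary coins.

**Corollary 3 (Exponential Bernoulli race).** *Given $\lambda>1$ and $N$ coins with unknown biases $u_j$, one can sample $j$ with probability exactly proportional to $e^{\lambda u_j}$, using $e\lambda^2N$ flips and $O(\lambda^2N)$ operations in expectation. All flips are made in one batch. For $N\ge3$ and $\lambda\ge4\ln N$, every algorithm needs $\Omega(\lambda^2N/\log^2N)$ expected flips on some input.*

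### 5.3 Why Is Scoring Alone Not Enough?

Call an index a **scoring rule** if it encodes each key by the same seeded map $g$ and outputs $\hat a_j\propto s(\mathrm{seed},q,g(k_j))$ for some function $s\ge0$. The output is uniform if all scores vanish. This class contains SOCKET's normalized scores for every choice of tables and temperature. It also contains softmax applied to QJL's logits.

**Theorem 4.** *Let $\beta\ge1$ and $\beta^2\le m\le10^{-4}d$. The optimal bias among scoring rules with $m$ bits per key is $\Theta(\beta^2/m)$.*

Duplicating a key transforms its total share of the scores by a strictly concave map. A scoring rule can be unbiased both before and after the duplication only if that share has no variance, and a short code forces variance. SPROCKET escapes this because the current candidate changes how the other keys are scored.

Appendix A proves Theorem 1. Appendix B proves the other results.

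## 6 Conclusion and Limitations

Soft collisions suffice to sample from softmax attention exactly, and exactness costs only a constant factor in expected memory.

The guarantee concerns a query and keys chosen independently of the seed. Samples that reuse a seed are dependent, and inputs that adapt to the seed are not covered. The lower bounds do not apply to decoders that also fetch exact keys, as SOCKET's deployed top-$k$ step does. Our constants are not optimized, we report no experiments, and a factor $\log^2N$ remains open in Corollary 3.

## Appendix A: Proof of Theorem 1

### A.1 Notes on Theorem 1

Each hash matters only through its disagreement vector $X\in\{0,1\}^N$, and these vectors are independent and identically distributed. We prove the following general statement.

**Proposition 5.** *Let $X\in\{0,1\}^N$ have an arbitrary law with mean $\mu$. Let $P>\lambda>0$, and put*

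$$a_j=\omega_je^{-\lambda\mu_j}/Z,\qquad Z=\sum_i\omega_ie^{-\lambda\mu_i}.$$

*Run on independent copies of $X$, Algorithms 1 and 2 return $J\sim a$. They use $Pe^{\lambda^2/P}$ copies in expectation.*

For a single table, define the Markov kernel $K(j,i)=\mathbb E\,p(i\mid A^j)$. Put $\gamma=e^{-\lambda^2/P}$.

### A.2 Intermediate Lemmas

We identify a collection of hashes with its counts $(n_x)_{x\in\{0,1\}^N}$, where $n_x$ is the number of hashes with disagreement vector $x$.

**Lemma 6 (after [10]).** *Let $J\sim a$ be independent of a table. Given $A^J=A$, the law of $J$ is $p(\cdot\mid A)$. Consequently $K$ is reversible with respect to $a$, and $aK=a$.*

*Proof.* In the whole table, the counts are independent Poisson variables with means $c_x=P\Pr[X=x]$. Call their joint law $\Pi$. By thinning, the counts in $A^j$ are independent Poisson variables with means $c_x(1-\theta)^{x_j}=c_x(1-\theta x_j)$. Hence

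$$
\Pr[A^j=A]=\Pi(A)\prod_x(1-\theta)^{x_jn_x}e^{\theta x_jc_x}=\Pi(A)\,(1-\theta)^{\Delta_j(A)}e^{\lambda\mu_j}.
$$

Multiplying by $a_j$ gives $\Pr[J=j,\,A^J=A]=\Pi(A)s_j(A)/Z$, which proves the first claim. It follows that

$$a_jK(j,i)=\sum_A\Pi(A)\,\frac{s_j(A)s_i(A)}{Z\sum_l s_l(A)},$$

and this is symmetric in $i$ and $j$. ∎

**Lemma 7.** *Every table satisfies $p(i\mid A^j)\ge r\,p(i\mid U)$ for all $i,j$. A table is flagged with probability $\gamma$, independently of $U$.*

*Proof.* The collection $A^j$ consists of $U$ and some marked hashes. Each marked hash multiplies a score by $1$ or by $1-\theta$. Thus $r\,s_i(U)\le s_i(A^j)\le s_i(U)$ for every $i$. Use the lower bound in the numerator of (3) and the upper bound in its denominator.

The number of marked hashes is Poisson($\lambda$) and independent of $U$. The flag probability is therefore $\mathbb Er=e^{-\lambda\theta}=\gamma$. ∎

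*Proof of Proposition 5.* Unflagged tables have $r<1$ almost surely. Define

$$
\nu=\mathbb E\,p(\cdot\mid U),\qquad R(j,\cdot)=\mathbb E\Big[\frac{p(\cdot\mid A^j)-r\,p(\cdot\mid U)}{1-r}\;\Big|\;\text{not flagged}\Big].
$$

By Lemma 7, $R$ is a Markov kernel and

$$K(j,\cdot)=\gamma\nu+(1-\gamma)R(j,\cdot). \tag{4}$$

Since $aK=a$, we get

$$a=\gamma\nu+(1-\gamma)aR. \tag{5}$$

Iterating (5) yields $a=\sum_{\ell\ge1}\gamma(1-\gamma)^{\ell-1}\nu R^{\ell-1}$.

Now $\Pr[L=\ell]=\gamma(1-\gamma)^{\ell-1}$. Given $L=\ell$, the tables are independent, with the last conditioned to be flagged and the others conditioned not to be. Step 1 of Algorithm 2 therefore draws from $\nu$, and each iteration of step 2 applies $R$. So the output has law $a$. By Wald's identity, the expected number of copies is $P\,\mathbb EL=P/\gamma$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Exactness follows from (2) and Proposition 5, and $\mathbb EB=e\lambda^2\le58\beta^2$. Scoring and sampling take $O(N(B+L))$ operations, and $\mathbb EL=e$. Hashing the query takes $O(d)$ expected operations per bit.

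For the tail, let $\ell=\lfloor m/(2P)\rfloor$. If $B>m$, then either $L>\ell$ or the first $\ell$ tables contain more than $m$ hashes. The latter count is Poisson with mean at most $m/2$. A Chernoff bound gives

$$
\Pr[B>m]\le(1-e^{-1})^{\ell}+e^{m/2}2^{-m}\le2e^{-m/(6P)}+e^{-m/6}\le3e^{-m/(128\beta^2)}.
$$

**Part (b).** Here $P\ge\lambda^2$, so the expected length is $P(1+e^{\lambda^2/P})\le4P=m$. Since $J\sim a$ is independent of table $0$, we have $\mathbb E\hat a=aK=a$. Thus $T$ is unbiased.

Put $f_j=v_j-y(q)$, $\sigma^2=\sum_ja_j\|f_j\|^2$ and $\hat f=\sum_j\hat a_jf_j$. By Lemma 6, $\hat f=\mathbb E[f_J\mid A_0^J]$. Hence

$$\mathbb E\|\hat f\|^2=\mathbb E\langle f_J,\hat f\rangle=\sum_ja_j\langle f_j,(Kf)_j\rangle .$$

The operator $K$ is self-adjoint on $L^2(a)$. By (4), it multiplies the oscillation $\max-\min$ of a real function by at most $1-\gamma$. Its eigenvalues on mean-zero functions are therefore at most $1-\gamma\le\lambda^2/P\le85\beta^2/m$. Applying this to each coordinate of $f$ gives $\mathbb E\|\hat f\|^2\le85\beta^2\sigma^2/m$. Finally,

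$$\mathbb E\|T-y\|^2=\frac{\sigma^2}{M}+\Big(1-\frac1M\Big)\mathbb E\|\hat f\|^2. \qquad ∎$$

## Appendix B: Additional Proofs

The lower bounds for indexes use the pair of keys $(k,-k)$, for which

$$2a_1-1=\tanh(\beta\,q^\top k).$$

With $m$ bits per key, the code of this pair has entropy at most $2m$ bits given the seed. Vectors in a smaller dimension are padded with zeros.

### B.1 Proof of Theorem 2(a)

**Upper bound.** If $d\ge\beta^2$, then $d\log(1+\beta^2/d)=\Theta(\beta^2)$ and Theorem 1 applies.

Otherwise put $\eta=\sqrt d/\beta<1$, and fix an $\eta$-net of the unit ball with at most $(3/\eta)^d$ points. Write $k_j=\bar k_j+\eta k_j'$, with $\bar k_j$ in the net and $\|k_j'\|\le1$. Store $\bar k_j$, and apply Proposition 5 to the keys $k_j'$, with $\sqrt d$ in place of $\beta$ and weights $\omega_j=\exp(\beta q^\top\bar k_j)$. The sample is exact. The cost per key is at most

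$$\lceil d\log_2(3\beta/\sqrt d)\rceil+58d=O(d\log(1+\beta^2/d)).$$

**Lower bound.** Let $D=\min(d-1,\lfloor\beta^2\rfloor)$ and $Q=1+\lfloor\log_3(\beta/\sqrt D)\rfloor$. Take independent uniform signs $u_{it}$ for $i\le D$ and $t\le Q$. With orthonormal vectors $e_0,\dots,e_D$, set

$$\zeta_i=\sum_{t=1}^Q u_{it}3^{-t},\qquad k=\tfrac12e_0+\frac1{\sqrt D}\sum_{i=1}^D\zeta_ie_i.$$

Since $|\zeta_i|<1/2$, we have $\|k\|\le1$.

Suppose that we know the seed, the code and the prefix $c=\sum_{t'<t}u_{it'}3^{-t'}$. The query $q=\frac12e_i-\frac{c}{\sqrt D}e_0$ lies in the unit ball, and

$$
u_{it}\,\beta q^\top k=\frac{\beta\,u_{it}(\zeta_i-c)}{2\sqrt D}\ge\frac{\beta\,3^{-Q}}{4\sqrt D}\ge\frac1{12}.
$$

The query and key are independent of the seed. So a draw from $\hat a$ identifies $u_{it}$ with probability at least $\frac12+\frac12\tanh\frac1{12}-0.01>0.53$. Fano's inequality and the chain rule give

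$$2m\ge DQ\,(1-H_2(0.53)),$$

where $H_2$ is the binary entropy.

If $D=\lfloor\beta^2\rfloor$, then $DQ\ge\beta^2/2\ge\frac d2\ln(1+\beta^2/d)$. Otherwise $D\ge d/2$ and $Q\ge\max\{1,\log_3(\beta/\sqrt d)\}$. In both cases $DQ=\Omega(d\log(1+\beta^2/d))$. ∎

### B.2 Proof of Theorem 2(b)

Let $x,z$ be independent and uniform on $\{\pm1\}^D$. Put $q=x/\sqrt D$ and $k=z/\sqrt D$, and define

$$
F=\tanh(\beta\,x^\top z/D),\qquad \phi=2\hat a_1-1,\qquad \chi_n=\sum_{|S|=n}\ \prod_{i\in S}x_iz_i .
$$

Note that $\mathbb E\chi_n^2=\binom Dn$. We show that $F$ correlates with $\chi_n$ more strongly than any output of a short code can.

**Lemma 8.** *If $\beta\ge1$, $n$ and $D$ are odd, and $D\ge200n\beta^2$, then $|\mathbb E[F\chi_n]|\ge(0.6\beta)^n/\pi$.*

*Proof.* We use the classical integral

$$\tanh u=\int_0^\infty\frac{\sin(u\xi)}{\sinh(\pi\xi/2)}\,d\xi .$$

For $|S|=n$, independence gives $\mathbb E\big[e^{\mathrm i\alpha x^\top z}\prod_{i\in S}x_iz_i\big]=\mathrm i^nG(\alpha)$, where $G(\alpha)=\sin^n\alpha\,\cos^{D-n}\alpha$. Since $n$ is odd,

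$$
|\mathbb E[F\chi_n]|=\binom Dn|I|,\qquad I=\int_0^\infty\frac{G(\beta\xi/D)}{\sinh(\pi\xi/2)}\,d\xi .
$$

Since $D-n$ is even, $G\ge0$ on $[0,\pi]$. Since $D$ is odd, $G(\alpha+\pi)=-G(\alpha)$. Put $H=\pi D/\beta$ and fold the integral onto $[0,H]$. The resulting weight is an alternating series with decreasing terms, so it is at least

$$
\frac1{\sinh(\pi\xi/2)}-\frac1{\sinh(\pi(\xi+H)/2)}\ge\frac{1-e^{-\pi H/2}}{\sinh(\pi\xi/2)}\ge e^{-\pi\xi/2}.
$$

Now restrict to $\xi\le3n$, where $\alpha=\beta\xi/D\le1$. There $\sin\alpha\ge\alpha\cos\alpha$ and $\cos\alpha\ge e^{-\alpha^2}$. Hence $G(\alpha)\ge\alpha^ne^{-D\alpha^2}\ge\alpha^ne^{-9n/200}$.

Markov's inequality for the Gamma distribution gives

$$\int_0^{3n}\xi^ne^{-\pi\xi/2}d\xi\ge\tfrac12\,n!\,(2/\pi)^{n+1}.$$

Also $\binom Dn n!/D^n\ge(1-n/D)^n\ge0.995^n$. Multiplying these bounds,

$$
|\mathbb E[F\chi_n]|\ge\frac1\pi\Big(0.995\,e^{-0.045}\,\frac{2\beta}{\pi}\Big)^n\ge\frac{(0.6\beta)^n}{\pi}. \qquad ∎
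$$

**Lower bound.** We use the hypercontractive inequality in the following form [18]. For $C\subseteq\{\pm1\}^D$ of density $\delta$ and $0<\rho\le1$,

$$\sum_S\rho^{2|S|}\,\widehat{1_C}(S)^2\le\delta^{2/(1+\rho^2)}.$$

Fix the seed. The code partitions the values of $z$ into at most $2^{2m}$ cells $C$, with densities $\delta_C$. On cell $C$, the output $\phi$ is a function $\phi_C(x)\in[-1,1]$. Cauchy–Schwarz, Parseval's identity, hypercontractivity and Jensen's inequality give

$$
|\mathbb E[\phi\chi_n]|=\Big|\sum_C\sum_{|S|=n}\widehat{\phi_C}(S)\widehat{1_C}(S)\Big|\le\rho^{-n}\sum_C\delta_C^{1/(1+\rho^2)}\le\rho^{-n}2^{2m\rho^2}.
$$

Take $\rho=2/\beta$ and average over the seed:

$$|\mathbb E[\phi\chi_n]|\le(\beta/2)^n\,256^{m/\beta^2}. \tag{6}$$

Let $n$ be the least odd integer that is at least $41m/\beta^2$. Let $D$ be the least odd integer that is at least $200n\beta^2$. Then $n\le43m/\beta^2$ and $D\le201n\beta^2\le d$. Since $1.2^{41}>2\pi\cdot256$ and $m\ge\beta^2$, the right side of (6) is at most half of the bound in Lemma 8.

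If the bias is $\varepsilon$, then $|\mathbb E_{\rm seed}\phi-F|\le2\varepsilon$ for all $x,z$. Therefore

$$
\frac{(0.6\beta)^n}{2\pi}\le|\mathbb E[(F-\phi)\chi_n]|\le2\varepsilon\binom Dn^{1/2}\le2\varepsilon\Big(\frac{eD}{n}\Big)^{n/2}\le2\varepsilon(24\beta)^n .
$$

So $\varepsilon\ge40^{-n}/(4\pi)\ge e^{-162m/\beta^2}$.

**Upper bound.** Use Theorem 1(a). If the seed has $B>m$, store nothing and output the uniform distribution. This changes the law of the output by at most $\Pr[B>m]$ in total variation. ∎

### B.3 Proof of Theorem 4

The next lemma is a variance bound of a known type (compare [5]). We prove it for completeness.

**Lemma 9.** *Let $\beta\ge1$ and $\beta^2\le m\le10^{-4}d$. For every index with $m$ bits per key, some query and pair $(k,-k)$ satisfy $\mathbb E(\hat a_1-a_1)^2\ge c\beta^2/m$, where $c>0$ is an absolute constant.*

*Proof.* Use the notation of B.2, with $D$ the least odd integer that is at least $432m$. Let $\bar z=\mathbb E[z\mid\text{seed, code}]$. The coordinates of $z$ are independent, so Pinsker's inequality gives $\mathbb E\|\bar z\|^2\le2\ln2\cdot2m\le3m$. Hence

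$$|\mathbb E[\phi\chi_1]|=|\mathbb E[\phi\,x^\top\bar z]|\le\|\phi\|_2\sqrt{3m}\le\|\phi\|_2\sqrt D/12.$$

Put $E=\|\phi-F\|_2$. Since $\|F\|_2\le\beta/\sqrt D$, Lemma 8 with $n=1$ yields

$$
\frac\beta6\le|\mathbb E[F\chi_1]|\le E\sqrt D+\Big(E+\frac{\beta}{\sqrt D}\Big)\frac{\sqrt D}{12}.
$$

So $E\ge\beta/(13\sqrt D)$. As $D\le434m$ and $\phi-F=2(\hat a_1-a_1)$, some choice of $x,z$ satisfies the claim. ∎

**Lower bound.** Take a scoring rule with bias $\varepsilon$, and fix $q$ and $k$. On the keys $(k,k,-k,-k)$, let $u$ be the total mass that the rule gives to the copies of $k$. Let $u^*$ be their true softmax mass.

On the keys $(k,k,k,-k)$, with the same seed, these masses are $\psi(u)$ and $\psi(u^*)$, where $\psi(u)=3u/(1+2u)$. On $[0,1]$ we have $0\le\psi'\le3$ and $\psi''\le-4/9$. Thus

$$\tfrac29(u-u^*)^2\le\psi'(u^*)(u-u^*)-\big(\psi(u)-\psi(u^*)\big).$$

Taking expectations gives $\mathbb E(u-u^*)^2\le18\varepsilon$.

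The mass $u$ is computed from the codes of $k$ and $-k$, and $u^*$ equals $a_1$ for the pair $(k,-k)$. Lemma 9 therefore gives $\varepsilon\ge c\beta^2/(18m)$.

**Upper bound.** If $m\le\lambda^2$, the trivial bound $1$ suffices. Otherwise store the unmarked hashes of one table with $P=m$, and output $p(\cdot\mid U)$. This is a scoring rule with mean $\nu$. By (5),

$$\|\nu-a\|_{\rm TV}\le1-\gamma\le22\beta^2/m. \qquad ∎$$

### B.4 Proof of Corollary 3

Apply Proposition 5 with $P=\lambda^2$, obtaining each copy of $X$ by flipping every coin once and recording which show tails. Then $\mu_j=1-u_j$, so $a_j\propto e^{\lambda u_j}$. The number of copies is determined before any flip and has mean $e\lambda^2$.

For the lower bound, compare two inputs. In the first, all coins are fair. In the second, only coin $j$ is changed, to bias $\frac12+\delta$ with $\delta=(\ln N)/\lambda\le\frac14$. The probability of returning $j$ is at most $1/3$ on the first input and at least $1/2$ on the second. So the relative entropy of the first transcript with respect to the second is at least a positive constant.

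By the chain rule, this relative entropy is at most $3\delta^2$ times the expected number of flips of coin $j$ on the fair input. Summing over $j$ gives $\Omega(\lambda^2N/\log^2N)$ expected flips. ∎
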